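# Follow-the-Perturbed-Leader for Infinite-Horizon Adversarial MDPs with Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning an Adversarial Markov Decision Process (AMDP) without resets is harder than offline planning. The agent competes with an arbitrary class of $N$ policies, which it can access only through a planning oracle. We study communicating MDPs with a staying state, $S$ states, $A$ actions and diameter $D$.

With bandit feedback and known transitions, a Follow-the-Perturbed-Leader (FTPL) algorithm achieves regret $\tilde O((D^2SA\ln N)^{1/3}T^{2/3})$, even against history-dependent policies. This is optimal in $S$, $\ln N$ and $T$, and improves the $T^{5/6}$ rate that Dai, Luo and Chen obtained for stationary policies. With unknown transitions, an optimistic planner still gives $T^{2/3}$, while an ordinary planner cannot prevent linear regret.

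With full information, FTPL achieves $\tilde O(D^{5/2}\sqrt{SAT\ln N})$ against any class of Markov policies. Enumerating the policies removes the factor $\sqrt{SA}$, but we prove that no algorithm with quasi-polynomially many oracle calls can remove it.

## 1 Introduction

In an AMDP, an agent controls a system with fixed dynamics while an adversary changes the losses at every step (Even-Dar et al., 2009). In the infinite-horizon version, the agent is never returned to its starting state. Exploring or changing policy can therefore have lasting effects.

FTPL is attractive here because it only needs an offline planner. Dai et al. (2022) used it to obtain $\tilde O(T^{5/6})$ bandit regret against stationary policies in communicating MDPs. They reached the optimal $T^{2/3}$ only by enumerating all policies. They asked whether the oracle-efficient rate can be improved and whether unknown transitions can be handled. They also observed that a standard stability bound for FTPL fails when occupancy measures are non-binary.

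Behind these questions lies a general one: *how much of the power of enumeration can a planner supply?* We study it for arbitrary policy classes, where no structure of stationary policies can be exploited. Our contributions are as follows (see Table 1).

1. **With bandit feedback, planning gives the optimal rate.** For every policy class, FTPL achieves $\tilde O((D^2SA\ln N)^{1/3}T^{2/3})$ regret. For stationary policies, this matches the exponential-time bound of Dai et al. in every parameter.

2. **With unknown transitions, the type of planner decides learnability.** Optimizing jointly over policies and plausible models preserves the $T^{2/3}$ rate. Planning in one model at a time can leave regret $T/10$, even with two states and full information.

3. **With full information, oracle access has a polynomial price.** The optimal oracle-efficient regret is $\sqrt{SAT\ln N}$, up to logarithms and powers of $D$, and FTPL attains it. The factor $\sqrt{SA}$ disappears for binary occupancy measures. Thus, in this setting, non-binary occupancies are an obstacle for every oracle-based algorithm.

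**Table 1.** Regret bounds up to logarithmic factors. Deterministic stationary policies have $\ln N=S\ln A$. Both lower bounds allow quasi-polynomially many calls.

| Transition | Feedback | Result | Regret | Access to policies |
|---|---|---|---|---|
| Known | Bandit | Dai et al. (stationary) | $A^{1/2}(SD)^{2/3}T^{5/6}$ | Planner |
| Known | Bandit | Dai et al. (stationary) | $A^{1/3}(SDT)^{2/3}$ | Enumeration |
| Known | Bandit | **Theorem 4** | $(D^2SA\ln N)^{1/3}T^{2/3}$ | Planner |
| Unknown | Bandit | **Theorem 5** | $\mathrm{poly}(S,A,D)(\ln N)^{1/3}T^{2/3}$ | Optimistic planner |
| Unknown | Full | **Theorem 6** | $\Omega(T)$ | Planner |
| Known | Full | Chandrasekaran and Tewari | $D^2\sqrt{T\ln N}$ | Enumeration |
| Known | Full | **Theorem 7** | $D^{5/2}\sqrt{SAT\ln N}$ | Planner |
| Known | Full | **Theorem 9** | $\Omega(\sqrt{SAT\ln N})$ | Planner |

### 1.1 Related Work

**Infinite-Horizon AMDPs:** Early results assume ergodicity (Even-Dar et al., 2009; Neu et al., 2014) or deterministic transitions (Dekel and Hazan, 2013). Chandrasekaran and Tewari (2021) treat communicating MDPs with full information. Their oracle-efficient algorithm requires an initial distribution with mass on every state. We borrow their idea of waiting at a staying state to arrive somewhere at a prescribed time. The $T^{2/3}$ bandit lower bound is due to Dekel et al. (2014).

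**Oracle-Efficient Online Learning:** Our algorithms combine FTPL (Kalai and Vempala, 2005) with random playout, which perturbs only future rounds (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Syrgkanis et al. (2016) and Banihashem et al. (2023) use sparse playouts for contextual bandits. For i.i.d. contexts, near-optimal rates are now known (Buzaglo and Hazan, 2026; Banihashem and Hajiaghayi, 2026). In those problems, changing policy is free. Exploring at a random time in each epoch follows Awerbuch and Kleinberg (2008).

**Oracle Lower Bounds:** Hazan and Koren (2016) hide a chain of successively better experts, an idea we also use. Their bound and its smoothed versions (Block et al., 2022; Haghtalab et al., 2022) concern running times below the ambient dimension. Weibel et al. (2026) prove a lower bound for projection-free learning in high dimension.

Closest to Theorem 9, Wu (2026) shows that polynomially many weighted-ERM calls cannot match the mistake bound of halving for binary classes. Our separation concerns regret when the order of the rounds is known. By Proposition 8, binary occupancies cannot produce it.

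## 2 Preliminaries

**General Notations:** We write $[n]=\{1,\dots,n\}$ and $y_{l:r}=\sum_{i=l}^r y_i$. The vector $e_i$ is a standard basis vector. The distribution $\mathrm{Lap}(L)$ has density $\frac1{2L}e^{-|x|/L}$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,D,T$.

**Infinite-Horizon AMDPs:** The agent starts at $s^1\in\mathcal S$. At time $t\in[T]$, it plays $a^t\in\mathcal A$, suffers $\ell^t(s^t,a^t)\in[0,1]$, and moves to $s^{t+1}\sim\mathbb P(\cdot\mid s^t,a^t)$. Losses are fixed in advance. Bandit feedback reveals only the suffered loss, while full information reveals $\ell^t$. We use the same structural assumption as Dai et al.

**Assumption 1.** From any state, any other state can be reached in at most $D$ expected steps, where $D\ge1$ is an integer. Some pair satisfies $\mathbb P(s^*\mid s^*,a^*)=1$. The agent knows $D$, $s^*$ and $a^*$.

**Policy Classes:** A policy maps state-action histories to distributions over actions. It is *Markov* if it uses only the time and the current state. Let $\mu_\pi(P)$ be the vector whose $(t,s,a)$ entry is the probability that $\pi$, started at $s^1$ under transition function $P$, visits $(s,a)$ at time $t$. Write $\mu_\pi=\mu_\pi(\mathbb P)$. For a class $\Pi$ with $|\Pi|\le N$, where $N\ge2$, the regret is

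$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell^t(s^t,a^t)-\min_{\pi\in\Pi}\langle\mu_\pi,\ell\rangle .$$

**Definition 2 (Oracles).** Given a real vector $v$, the *planning oracle* returns

$$\mathrm{Plan}(v)\in\arg\min_{\pi\in\Pi}\langle\mu_\pi,v\rangle .$$

When $\mathbb P$ is unknown, the agent also supplies the transition function to be used. Given $v$ and a closed set $\mathcal P$, the *optimistic oracle* minimizes $\langle\mu_\pi(P),v\rangle$ over $(\pi,P)\in\Pi\times\mathcal P$. Ties follow a fixed rule that the agent does not control.

The agent knows $N$, learns about $\Pi$ only from oracle answers, and can simulate returned policies. Apart from these operations, our algorithms run in polynomial time.

## 3 FTPL with Bandit Feedback

### 3.1 Known Transition

Divide time into epochs $\mathcal T_1,\dots,\mathcal T_J$ of length $H$, and let $d=HSA$. An incomplete last epoch costs at most $H$, so we assume $T=JH$. Let $\ell_j$ equal $\ell$ on epoch $j$ and zero elsewhere. The algorithm has three ingredients.

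**Navigation:** For each state $g$, Markov's inequality gives a $2D$-step policy that visits $g$ with probability at least $1/4$ from every state. Dynamic programming finds it. To *head to* $g$ means to repeat this policy until arrival. With $w=2D\lceil12\ln T\rceil$, arrival takes more than $w$ steps with probability at most $T^{-3}$.

**Shadows:** To adopt a policy, the agent simulates a run of it from time 1, called the *shadow*. While the agent is *in sync*, it plays the shadow's actions, and the real transitions become the shadow's transitions. Otherwise, the shadow is simulated and the agent makes *chase attempts*, each lasting $4D$ steps:

- Simulate the shadow to the end of the attempt, and let $g$ be its final state.
- For $2D$ steps, head to $s^*$ and wait there.
- Wait for a further number of steps drawn uniformly from $\{0,\dots,2D\}$, then head to $g$.

If the attempt ends at $g$, the agent is in sync. From any state and for any $g$, this has probability at least

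$$\frac14\cdot\frac14\cdot\frac1{2D+1}\ge\frac1{48D}.\tag{1}$$

**Probes:** Number the steps of the epoch by $[H]$. Draw $u\in[H]$ and $(s,a)$ uniformly. If $u>w$, reserve the steps from $u-w$ to $\min\{u+w,H\}$. In this window, head to $s^*$, wait until step $u$, head to $s$, and play $a$ on arrival.

Suppose the agent is at $s^*$ at step $u$ and completes this probe at a time $t$ beyond the epoch's first $2w$ steps. Then set $\hat\ell_j=d\,\ell^t(s,a)\,e_{(t,s,a)}$. Otherwise set $\hat\ell_j=0$.

> **Algorithm 1: FTPL with Bandit Feedback**
>
> For $j=1,\dots,J$:
> 1. For each $i>j$, draw a fresh $z_i=d\,e_{(t,s,a)}$, with $(t,s,a)$ uniform on $\mathcal T_i\times\mathcal S\times\mathcal A$.
> 2. Compute $\pi_j=\mathrm{Plan}(\hat\ell_{1:j-1}+z_{j+1:J})$ and start a new shadow of $\pi_j$.
> 3. Run the probe in its window. At other times, follow the shadow if in sync, and chase it otherwise.

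**Analysis Sketch:** Dai et al. keep a perturbation on every time step and bound how much the leader moves. We remove each perturbation when its epoch arrives. This creates a negative term that cancels the stability term.

**Lemma 3 (Single-Step Identity).** Let $x$ minimize $\langle\cdot,\theta\rangle$ over a compact set $X$. Define

$$F(y)=\min_{x'\in X}\langle x',\theta+y\rangle,\qquad G(y)=\langle x,\theta+y\rangle-F(y).$$

Then $G$ is convex and nonnegative, $G(0)=0$, and

$$\langle x,y-z\rangle=F(y)-F(z)+G(y)-G(z).\tag{2}$$

*Proof.* We have $G(y)=\max_{x'\in X}\langle x-x',\theta+y\rangle$, which gives the three properties. Equation (2) follows from the definitions. ∎

Up to a negligible event, $\hat\ell_j$ is a copy of $z_j$ multiplied by a number in $[0,1]$. Since $G$ is nondecreasing along rays from zero, $\mathbb EG(\hat\ell_j)\le\mathbb EG(z_j)$. The $F$ terms telescope and leave an error of $\sqrt{2dT\ln N}$. Probing and chasing cost $\tilde O(D^2)$ per epoch. Appendix A balances these terms.

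**Theorem 4.** For known transitions and any class $\Pi$, Algorithm 1 with $H=\lceil(D^4T/(SA\ln N))^{1/3}\rceil$ makes one planning call per epoch and ensures

$$\mathcal R_T=\tilde O\big((D^2SA\ln N)^{1/3}T^{2/3}\big).$$

The dependence on $S$, $\ln N$ and $T$ is optimal even with unlimited computation (Appendix A.4).

### 3.2 Unknown Transition

Chases and probes do not require exact hitting probabilities. A short initial phase therefore suffices to learn the navigation policies.

Let $n_j(s,a)$ and $\bar P_j$ be the visit counts and empirical transitions before epoch $j$. Define

$$\mathrm{Hel}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad\beta=S\ln(T+1)+2\ln(SAT).$$

Let $\mathcal P_j$ contain all $P$ satisfying

$$\mathrm{Hel}^2\big(\bar P_i(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le\beta/n_i(s,a)\quad\text{for all }i\le j\text{ and all }(s,a).\tag{3}$$

If this set is empty, keep $\mathcal P_{j-1}$. In Algorithm 1, obtain $(\pi_j,P_j)$ from the optimistic oracle over $\mathcal P_j$, and use $P_j$ for simulation.

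**Theorem 5.** For unknown transitions and bandit feedback, this algorithm, with $\ln N$ replaced by $\ln N+S^2A$ in the choice of $H$, ensures

$$\mathcal R_T=\tilde O\Big(\big(D^2SA(\ln N+S^2A)\big)^{1/3}T^{2/3}+D^3S^2A\Big).$$

One might hope to replace optimism by planning in estimated or sampled models. This is impossible in general. A policy can measure one part of the dynamics more accurately than an agent that does not know which part matters.

**Theorem 6.** Let $Q\ge1$, let $n\ge16\ln(10^4QT)$ be an integer, and let $T\ge192n$ be a multiple of $4n$. Consider any algorithm making at most $Q$ planning calls, with transition functions of its choice. There is an instance with unknown transitions, $S=2$, $D=4$, $A=O(n)$ and $|\Pi|=O(T)$ on which $\mathcal R_T\ge T/10$, even with full information.

The proofs are in Appendices A.5 and C.1.

## 4 FTPL with Full-Information Feedback

In this section, transitions are known and policies are Markov, so their occupancy measures can be computed.

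### 4.1 Upper Bounds

To reach $\sqrt T$, we use short epochs and keep one shadow throughout. When the policy changes, we move the shadow only as often as its state distribution requires.

> **Algorithm 2: FTPL with Full-Information Feedback**
>
> Set $H=4D$. For each epoch $j$, draw once and independently $z_j=\xi_je_{I_j}$, where $\xi_j\sim\mathrm{Lap}(L)$ and $I_j$ is uniform on the epoch's $d$ coordinates. Start in sync at $s^1$.
>
> For $j=1,\dots,J$:
> 1. Compute $\pi_j=\mathrm{Plan}(\ell_{1:j-1}+z_{j+1:J})$.
> 2. If $j>1$, update the shadow's state using a maximal coupling of the current state distributions of $\pi_{j-1}$ and $\pi_j$. Call a change of state a *jump*.
> 3. Let the shadow use $\pi_j$. Follow it if the two states agree. Otherwise, spend the epoch on one chase attempt.

**Analysis Sketch:** The probability of a jump is bounded by subgradients of the functions $G$ from Lemma 3. For large enough $L$, the negative term $-G(z)$ pays for both stability and all resulting chases. Appendix B gives the details.

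**Theorem 7.** Algorithm 2 with a suitable $L=\Theta(D^2d\ln(dT))$ ensures

$$\mathcal R_T=\tilde O\big(D^{5/2}\sqrt{SAT\ln N}\big).$$

**Proposition 8.** If transitions and policies are deterministic, a variant with one planning call per epoch ensures $\mathcal R_T=O(D\sqrt{T\ln N})$.

### 4.2 A Matching Lower Bound

We divide time into $\Theta(SA)$ stages and give the best policy a secret behavior in each. To conceal its future, we add random policies, called *covers*, that beat every hidden continuation on every query the agent is likely to make. Covers must themselves be hidden by other covers.

The difficulty is to keep the class small. We arrange the covers in a binary tree. At each level up, a cover spans twice as many stages and concentrates on half as many state-action pairs. These two changes balance, so the logarithm of the cover size grows only slowly. This is where non-binary occupancies are used.

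**Theorem 9.** There is a universal constant $C$ with the following property. Let $A\ge4$, $Q\ge1$ and $\kappa=C\ln^4(SA)\ln(QT)$, and suppose $\kappa\le\ln N\le T/(SA)$. There is a known deterministic MDP with at most $S$ states and $A$ actions that satisfies Assumption 1 with $D=O(\ln 2S)$. On this MDP, every full-information algorithm making at most $Q$ planning calls has

$$\mathcal R_T=\Omega\left(\sqrt{\frac{SAT\ln N}{\kappa\ln 2S}}\right)$$

for some losses, some class of at most $N$ Markov policies, and some exact oracle for that class.

For example, take $Q$ quasi-polynomial in $T$, $\ln N\approx\kappa$ and $T\approx SA\ln N$. Oracle access then forces nearly linear regret, while enumeration achieves $\tilde O(\sqrt T)$. The proof is in Appendix C.2.

## 5 Conclusion

For arbitrary policy classes, a planner gives the optimal bandit rate in $T$ without resets. With full information, it costs a factor $\sqrt{SA}$ relative to enumeration. With unknown transitions, an optimistic planner suffices and an ordinary one does not.

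Several questions remain. We have not determined the optimal dependence on $D$, or on $A$ with bandit feedback. We do not know the optimal full-information rate for arbitrary classes with unknown transitions. Finally, our oracle lower bounds use specially constructed classes of randomized policies. They do not rule out better algorithms for a particular class.

# Supplementary Materials

## A Analysis of the Bandit Algorithms

We assume $2w\le H\le T$, since otherwise the claimed bounds follow from $\mathcal R_T\le T$.

### A.1 The Loss Estimator

For the analysis, draw the probe's path from $s^*$ to $s$ in advance, and let the environment use this path if the probe is launched. This does not change the law of the interaction. The path's length $\tau$ is independent of $u$.

Let $t$ be step $u+\tau$ of the epoch, counted cyclically modulo $H$. Then $(t,s,a)$ is uniform on the epoch's coordinates. It is also independent of the past and of the perturbations.

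Let $\ell_j^\circ$ be $\ell_j$ with its first $2w$ steps set to zero. Define the *ideal estimator* as $d\,\ell_j^\circ(t,s,a)\,e_{(t,s,a)}$. Its mean is $\ell_j^\circ$.

Suppose $\tau\le w$ and the trip to $s^*$, if made, takes at most $w$ steps. Then the actual and ideal estimators agree. In particular, both vanish if $u\le w$ or $u+\tau>H$. They therefore agree in all epochs with probability at least $1-2T^{-2}$. At an additive cost of $O(1)$, we analyze an agent that receives the ideal estimators, still denoted $\hat\ell_j$.

### A.2 Bounding the Stability and Error Terms

The following lemma also covers unknown transitions.

**Lemma 10.** Let $X_1\supseteq\dots\supseteq X_J$ be nonempty compact sets of occupancy vectors, with $X_j$ determined before epoch $j$. Let $x_j$ minimize $\langle x,\hat\ell_{1:j-1}+z_{j+1:J}\rangle$ over $X_j$, using fresh perturbations. Then

$$\mathbb E\sum_j\langle x_j,\hat\ell_j\rangle-\mathbb E\min_{x\in X_J}\langle x,\hat\ell_{1:J}\rangle\le\mathbb E\max_{x\in X_1}\big(T-\langle x,z_{1:J}\rangle\big).\tag{4}$$

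If $|X_1|\le N$, the right side is at most $\sqrt{2dT\ln N}$.

*Proof.* Put $X_{J+1}=X_J$. With perturbations independent of the history, define

$$\Phi_j=\mathbb E\min_{x\in X_j}\langle x,\hat\ell_{1:j-1}+z_{j:J}\rangle .$$

Let $F_j,G_j$ be the functions of Lemma 3 for the optimization defining $x_j$, and draw an independent $z_j$. Then $\mathbb EF_j(z_j)=\Phi_j$. Also $\mathbb EF_j(\hat\ell_j)\le\Phi_{j+1}$, because $\hat\ell_j$ is independent of the perturbations and $X_{j+1}\subseteq X_j$.

Both $\hat\ell_j$ and $z_j$ are independent of $G_j$. Convexity and $G_j(0)=0$ give $G_j(\lambda y)\le\lambda G_j(y)\le G_j(y)$ for $\lambda\in[0,1]$. Hence $\mathbb EG_j(\hat\ell_j)\le\mathbb EG_j(z_j)$.

Since $\mathbb E\langle x_j,z_j\rangle=H$, equation (2) gives

$$\mathbb E\langle x_j,\hat\ell_j\rangle\le H+\Phi_{j+1}-\Phi_j .$$

Summing proves (4).

For fixed $x$, the variables $Y_j=\langle x,z_j\rangle$ are independent and nonnegative, with mean $H$ and second moment at most $dH$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

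$$\mathbb Ee^{\lambda(T-\sum_jY_j)}\le e^{\lambda^2dT/2}\qquad(\lambda>0).$$

The expected maximum is thus at most $\ln N/\lambda+\lambda dT/2$. Optimizing $\lambda$ finishes the proof. ∎

### A.3 Proof of Theorem 4

The shadow's transitions are generated once each, in time order. Whether simulated or real, each has conditional law $\mathbb P$ given everything generated earlier. Given $\pi_j$, the shadow therefore has the law of a run of $\pi_j$. Its expected loss in epoch $j$ is

$$\mathbb E\langle\mu_{\pi_j},\ell_j\rangle\le\mathbb E\langle\mu_{\pi_j},\hat\ell_j\rangle+2w.$$

The agent differs from the shadow only during the probe and at most two chases. By (1), each chase lasts at most $192D^2$ expected steps.

For every fixed policy, $\mathbb E\langle\mu_\pi,\hat\ell_{1:J}\rangle\le\langle\mu_\pi,\ell\rangle$. Lemma 10 with $X_j=\{\mu_\pi:\pi\in\Pi\}$ now yields

$$\mathcal R_T\le\sqrt{2HSAT\ln N}+O\big((D^2+w)T/H+H\big).$$

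Substituting $H$ proves the theorem. ∎

### A.4 Optimality of Theorem 4

For $k\ge2$ arms and $T'\ge\max\{k,6\}$ rounds, Dekel et al. (2014) construct random losses in $[0,1]$ that force expected regret $\Omega(k^{1/3}T'^{2/3}/\ln T')$ under unit switching costs.

Place $k=\Theta(S)$ arms at the leaves of a binary tree, with an action returning to the root. Staying at a leaf costs half that arm's loss. Every other move costs 1. This MDP has $A=O(1)$ and $D=O(\ln S)$.

An agent defines a bandit player that repeats its last arm while the agent travels. Every switch requires a travel step, which costs at least $1/2$ more than any stay. The agent's regret is therefore at least half the player's regret, minus $O(\ln S)$.

For $N\ge S$, use independent instances on $\lfloor\ln N/\ln S\rfloor$ equal time segments. Let $\Pi$ contain all choices of one leaf per segment. For large $T$, the regret is $\tilde\Omega((S\ln N)^{1/3}T^{2/3})$.

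### A.5 Proof of Theorem 5

**Initial phase.** Tarbouriech et al. (2021) show that, in an unknown communicating MDP, $b$ samples of every state-action pair can be collected in $\tilde O(bSAD+D^{3/2}S^2A)$ steps with probability $1-1/T$.

Take $b=\tilde O(D^2S)$ large enough that every estimated transition row has $\ell_1$ error at most $1/(8D)$, except with probability $O(1/T)$. Probabilities of $2D$-step events then have error at most $1/8$. The best estimated navigation policies consequently succeed with probability at least $1/2-2/8=1/4$.

This phase costs $\tilde O(D^3S^2A)$. The epochs cover the remaining steps.

**Confidence sets.** The empirical distribution $\bar p$ of $n$ samples from $p$ satisfies

$$\Pr[\mathrm{KL}(\bar p\|p)>\beta/n]\le(n+1)^Se^{-\beta}$$

(Cover and Thomas, 2006). Since $\mathrm{Hel}^2\le\mathrm{KL}$, the true transition satisfies (3) throughout with probability at least $1-1/(SAT)$. Total estimated losses are at most $SAT$, so failure contributes $O(1)$.

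**Estimated regret.** Apply Lemma 10 to $X_j=\{\mu_\pi(P):\pi\in\Pi,\ P\in\mathcal P_j\}$.

Transition functions have a net of row-wise $\ell_1$ radius $1/(SAT^2)$ and logarithmic size $O(S^2A\ln(SAT))$. Rounding to this net changes each occupancy entry by at most $1/(SAT)$. It therefore changes $\langle x,z_{1:J}\rangle$ by at most 1. The right side of (4) is thus

$$\tilde O\Big(\sqrt{dT(\ln N+S^2A)}\Big).\tag{5}$$

**Model error.** The shadow now uses $\mathbb P$ while in sync and $P_j$ otherwise. We compare it with a pure $P_j$ run, using a smoothing argument as in Foster et al. (2021).

Condition on the past and on $(\pi_j,P_j)$, and suppose $\mathbb P$ satisfies (3). Set $P'=(1-T^{-2})P_j+T^{-2}\mathbb P$. We use the standard inequality, also stated there,

$$\mathrm{KL}(p\|q)\le(2+\ln V)\,\mathrm{Hel}^2(p,q)\quad\text{whenever }p\le Vq.$$

Convexity and the Hellinger triangle inequality give

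$$\mathrm{KL}\big(\mathbb P(\cdot\mid s,a)\,\|\,P'(\cdot\mid s,a)\big)\le\frac{8\beta(1+\ln T)}{n_j(s,a)}.$$

Let $v_j(s,a)$ count the visits in epoch $j$, and put

$$\Delta_j=\sum_{s,a}\min\{1,v_j(s,a)/n_j(s,a)\}.$$

Stop the epoch just before any pair is used in sync more than $n_j(s,a)$ times. Stopping has probability at most $\mathbb E\Delta_j$.

By the KL chain rule and Pinsker's inequality, replacing the in-sync transitions by $P'$ changes the stopped process by $O(\sqrt{\beta\ln T\cdot\mathbb E\Delta_j})$ in total variation. Replacing $P'$ by $P_j$ changes the process by at most $H/T^2$ more. After both replacements, the shadow has occupancy $\mu_{\pi_j}(P_j)$.

Since $\min\{1,x\}\le\log_2(1+x)$, we have $\sum_j\Delta_j\le SA\log_2T$. Multiplying the errors by $H$ and applying Cauchy–Schwarz bounds their total by

$$\tilde O\big(HSA+S\sqrt{AHT}\big).$$

This is dominated by (5) whenever $d\le T$. If $d>T$, the theorem is trivial. Adding the probing and chasing costs from Appendix A.3 and substituting $H$ completes the proof. ∎

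## B Analysis of the Full-Information Algorithms

### B.1 Regret Decomposition

Let $F_j,G_j$ be the functions of Lemma 3 for $\theta_j=\ell_{1:j-1}+z_{j+1:J}$, restricted to the $d$ coordinates of epoch $j$. Both $G_j$ and $\pi_j$ are independent of $z_j$.

Let $x_j(y)$ be the epoch-$j$ occupancy of $\mathrm{Plan}(\theta_j+y)$. Then $g_j(y)=x_j(0)-x_j(y)$ is a subgradient of $G_j$ at $y$. In particular, $G_j(y)\le\|y\|_1$.

Given the perturbations, all policies $\pi_j$ are fixed. By induction, the shadow has the occupancy of $\pi_j$ during epoch $j$.

Compare $\pi_j$ and $\pi_{j+1}$ with the intermediate policy $\mathrm{Plan}(\ell_{1:j}+z_{j+1:J})$. Its occupancies in epochs $j$ and $j+1$ are $x_j(\ell_j)$ and $x_{j+1}(z_{j+1})$. The conditional probability of a jump between these epochs is therefore at most

$$\|g_j(\ell_j)\|_1+\|g_{j+1}(z_{j+1})\|_1.$$

Let $p_j$ be the probability that epoch $j$ is spent chasing. By (1),

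$$p_{j+1}\le\Big(1-\frac1{48D}\Big)p_j+\Pr[\text{jump before epoch }j+1].$$

Hence the expected chasing time is at most $c=192D^2$ times the expected number of jumps.

Finally, sum (2), using $F_j(\ell_j)=F_{j+1}(z_{j+1})$ and $\mathbb E\langle\mu_{\pi_j},z_j\rangle=0$. This gives

$$\mathcal R_T\le\underbrace{\mathbb E\max_\pi\langle\mu_\pi,-z_{1:J}\rangle}_{\text{Error term}}+\underbrace{\sum_j\mathbb E\big[G_j(\ell_j)+c\|g_j(\ell_j)\|_1+c\|g_j(z_j)\|_1-G_j(z_j)\big]}_{\text{Stability term}}.\tag{6}$$

### B.2 Bounding the Stability Term

**Lemma 11.** Let $G$ be convex on $\mathbb R^d$, with $0\le G(y)\le\|y\|_1$ and subgradients $g(y)$. Let $z=\xi e_I$, where $I$ is uniform and independent of $\xi\sim\mathrm{Lap}(L)$, with $L=rd$ and $r\ge2$. Put $\Gamma=\mathbb EG(z)$. For $\|y\|_\infty\le1$ and $0<\alpha\le1/2$,

$$G(y)+\|g(y)\|_1\le\frac{11\Gamma}r,\qquad\mathbb E\|g(z)\|_1\le\frac{6\Gamma}{\alpha r}+\frac{4d}{\alpha^2}e^{-1/(2\alpha)}.$$

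*Proof.* The function $G$ is nondecreasing along rays, and $\Pr[\xi\ge L]=1/(2e)$. For $\|v\|_\infty\le r$, it follows that

$$G(v)\le\frac1d\sum_iG(dv_ie_i)\le2e\Gamma.\tag{7}$$

With $u=\operatorname{sgn}g(y)$, we get

$$G(y)+\|g(y)\|_1\le G(y+u)\le\frac2r\,G\Big(\frac r2(y+u)\Big)\le\frac{4e\Gamma}r.$$

With $u=\operatorname{sgn}g(z)$, we similarly get

$$\alpha r\|g(z)\|_1\le G(z+\alpha ru)\le G\big(z/(1-\alpha)\big)+\alpha G(ru).$$

The last term is at most $e\Gamma$ by (7). Comparing Laplace densities and splitting at $|\xi|=L/\alpha$ gives

$$\mathbb EG\big(z/(1-\alpha)\big)\le\mathbb E\big[G(z)e^{\alpha|\xi|/L}\big]\le e\Gamma+L\int_{1/\alpha}^\infty xe^{-x/2}\,dx\le e\Gamma+\frac{4L}\alpha e^{-1/(2\alpha)}.$$

Dividing by $\alpha r$ proves the second claim. ∎

### B.3 Proof of Theorem 7

Choose $\alpha=1/(6\ln(dT))$ and $r=12c/\alpha$. Lemma 11 bounds each stability summand in (6) by $O(c/T)$.

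For $|\lambda aL|\le1/2$, we have $\mathbb Ee^{\lambda a\xi}\le1+2\lambda^2a^2L^2$. Each epoch's occupancy has squared Euclidean norm at most $H$. Thus, for $0<\lambda\le1/(2L)$, the error term is at most

$$\frac{\ln N}\lambda+\frac{2\lambda L^2T}d.$$

If $d\ln N\le T$, choosing $\lambda=\sqrt{d\ln N/T}/(2L)$ makes this $3r\sqrt{dT\ln N}$. Otherwise the claim is trivial. Substituting $d=4DSA$ finishes the proof. ∎

### B.4 Proof of Proposition 8

Put independent $\mathrm{Lap}(L)$ noise on every coordinate, with $L=8H$. Using shortest paths and waiting at $s^*$, every chase succeeds in one epoch. Each jump therefore costs at most $H$.

Fix an epoch, drop its index, and condition on $G$. Put $\Gamma=\mathbb EG(z)$. We can write

$$G(y)=\max_x\{\langle x(0)-x,y\rangle-a_x\},$$

where the vectors $x$ are binary and $a_x\ge0$.

If $g(\ell)=0$, then $G(\ell)=0$. Otherwise $G(\ell)\le H$, and some $x\ne x(0)$ has $a_x\le H$. Averaging out all but one differing coordinate then gives

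$$\Gamma\ge\mathbb E(\xi-H)_+=\tfrac L2e^{-H/L}.$$

In both cases, $G(\ell)+H\,\mathbf 1[g(\ell)\ne0]\le0.6\,\Gamma$.

Removing $z$ can cause a jump only if $x(z)$ omits the coordinate $i$ used by $x(0)$ at the epoch's first step. Given the other noise coordinates, $G(z)=\max\{a,b+z_i\}$ for some $a\ge0$. Omitting $i$ requires $z_i\ge a-b$. For every real $t$, the Laplace distribution satisfies $L\Pr[\xi\ge t]\le\mathbb E(\xi-t)_+$. These jumps therefore cost at most $H\Gamma/L=\Gamma/8$ in expectation.

Both contributions are absorbed by $-\Gamma$. The moment bound in Appendix B.3 now bounds the error term by $\ln N/\lambda+2\lambda L^2T$. This is $O(D\sqrt{T\ln N})$ when $\ln N\le T$, and the other case is trivial. ∎

## C Proofs of the Oracle Lower Bounds

Both proofs draw the instance at random before play. Averaging then gives a fixed hard instance for each algorithm.

### C.1 Unknown Transitions (Theorem 6)

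**The MDP.** There are two states, $s^*$ and $s^\dagger$. Actions 0 and 1 always lead to $s^*$. The remaining actions are *coins*, arranged in $R=76800$ groups of $n$.

From either state, coin $i$ leads to $s^\dagger$ with probability $1/2+\epsilon\theta_i$. The $\theta_i$ are independent uniform signs, and $\epsilon^2=12n/T\le1/16$. Assumption 1 holds with $D=4$.

Draw a uniform group $I$ and a uniform string $b\in\{0,1\}^{T/4}$. Losses vanish in the first half of the horizon. In the $r$-th pair of steps of the second half, the correct actions are $b_r$ and then $1-b_r$. Correct actions cost 0, and all others cost 1.

**The policies.** Each policy flips every coin in one group $T/(4n)$ times, then plays 0 until time $T/2$. It next chooses a string $b'$ and plays $b'_r,1-b'_r$ in pair $r$. If it sees $s^\dagger$ in the second half, it plays 0 forever.

For each group, position and bit value, a *public* policy uses that group, fixes that bit of $b'$, and draws the other bits uniformly.

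One *hidden* policy uses group $I$. It tests whether at least $3n/4$ of the empirical majority signs agree with $\theta$. If so, it chooses $b'=b$. Otherwise it chooses a uniform string.

The oracle breaks ties by a fixed order, with the hidden policy last.

Under the true transition, each majority is wrong with probability at most $e^{-6}$. By Markov's inequality, the test fails with probability at most $0.01$. The hidden policy thus has expected loss at most $0.005T$.

**When the oracle can reveal it.** Fix a query $(P,v)$. Let $p$ be the probability, under $P$, of passing the test given that the second half starts at $s^*$. Set $p=0$ if that event is impossible.

Starting at $s^*$, the probability of staying there for a whole pair is

$$P(s^*\mid s^*,0)\,P(s^*\mid s^*,1),$$

whichever bit is chosen. Consequently, the expected remaining query loss is an affine function $c_0+\sum_rc_rb'_r$. If the second half starts at $s^\dagger$, the string has no effect.

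Compare with uniform bits, conditionally on starting at $s^*$. Some public policy for group $I$ gains $\max_r|c_r|/2$. The hidden policy gains at most $p\sum_r|c_r|/2$. It can therefore be returned only if $p>4/T$.

**Such queries are unlikely.** Run the algorithm with an oracle for the public policies alone. Let $E$ be the event that some query has $p>4/T$. Outside $E$, this run agrees with the real one.

Let $\nu$ count the agent's flips in group $I$. The run is independent of $I$, so

$$\Pr[\nu>T/768]\le768/R=0.01.$$

Let $\Pr_0$ be the law of this run when the coins in group $I$ are made fair. Under $\Pr_0$, their signs $\theta_i$ are independent of all queries. Hoeffding's inequality gives $\mathbb E_0p\le e^{-n/8}$ for each query. Hence $\Pr_0[E]\le QTe^{-n/8}$.

Let $Z$ be the likelihood ratio of the original law to $\Pr_0$. Over time, $Z^2(1+4\epsilon^2)^{-\nu}$ is a mean-one martingale under $\Pr_0$. Since $4\epsilon^2T/768=n/16$, Cauchy–Schwarz gives

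$$\Pr[E,\ \nu\le T/768]\le\sqrt{e^{n/16}\,QTe^{-n/8}}\le0.01.$$

With the public oracle, the first action of each pair is wrong with probability at least $1/2$. The real agent's expected loss is therefore at least $T/8-0.02\,T/2$. Subtracting $0.005T$ leaves more than $T/10$. ∎

### C.2 Full Information (Theorem 9)

#### C.2.1 The MDP

Take the largest complete binary tree with at most $S$ nodes, and let its depth be $q$. At internal nodes, two actions lead to the children and all others lead to the root. At leaves, all actions lead to the root. Assumption 1 holds with $D=q+1$.

Select $K=2m$ leaf-action pairs, where $m=2^h$, $h\ge1$ and $K\ge SA/8$. Identify them with $[K]$. A *round* lasts $q+1$ steps. We first construct a game with $m$ stages of $B$ rounds each.

Let $x=(x_1,\dots,x_m)$ be a sequence of distributions on $[K]$. It defines a Markov policy that descends the tree and ends every round of stage $k$ with a pair distributed as $x_k$. Its occupancy is linear in $x$. After a sign change, every planning query therefore maximizes some linear function $\langle v,x\rangle$.

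#### C.2.2 Random Covers

A *dyadic interval* is a node of the balanced binary partition of $[m]$. For such an interval $I$ with $|I|=2^i$, split $[K]$ into consecutive groups of size $2^{i+1}$. A *cell* is a stage in $I$ together with a group. There are exactly $m$ cells.

An *$I$-sample* picks one element uniformly and independently from each cell, and gives each chosen element mass $|I|/m$. This defines a distribution on $[K]$ for every stage in $I$. Inner products with an $I$-sample use only those stages.

For $\rho>0$, define

$$\Lambda_I(\lambda)=\sum_{\text{cells }g}\ln\Big(\frac1{|g|}\sum_{a\in g}e^{\lambda v_a}\Big),\qquad\psi_I(v,\rho)=\frac{|I|}m\inf_{\lambda>0}\frac{\rho+\Lambda_I(\lambda)}\lambda .$$

The function $\psi_I$ is nondecreasing in $\rho$. Using large-deviation rates to describe random polytopes goes back to Dyer et al. (1992).

**Lemma 12.** Let $x$ be an $I$-sample. For a universal constant $C_1$ and every $v$:

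(a) $\Pr[\langle v,x\rangle>\psi_I(v,\rho)]\le e^{-\rho}$.

(b) If $I',I''$ are the halves of $I$, then $\psi_{I'}(v,\rho)+\psi_{I''}(v,\rho)\le\psi_I(v,\rho)$.

(c) $\Pr[\langle v,x\rangle\ge\psi_I(v,\rho)]\ge\exp(-e^{2/h}\rho-C_1h^3)$.

*Proof.* Part (a) is the Chernoff bound.

For (b), each cell of $I$ is the union of two equal-sized cells of one of its halves. Concavity of the logarithm gives $\Lambda_{I'}+\Lambda_{I''}\le2\Lambda_I$. Use the same $\lambda$ for both halves and take the infimum.

For (c), write $Y=\langle v,x\rangle$ and $E=\{Y\ge\psi_I(v,\rho)\}$. Let $u$ be the uniform product law of the picks.

*Step 1: tilt the distribution.* Tilt each cell in proportion to $e^{\lambda v_a}$. The resulting product law has divergence $\lambda\Lambda_I'(\lambda)-\Lambda_I(\lambda)$ from $u$, and gives $Y$ mean $\frac{|I|}m\Lambda_I'(\lambda)$.

Choose $\lambda$ so that the divergence equals $\rho$. If there is no such value, take $\lambda\to\infty$. In either case, we obtain a product law $p$ with

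$$\mathrm{KL}(p\|u)\le\rho,\qquad\mathbb E_pY\ge\psi_I(v,\rho).$$

In each cell, a maximizer of $v$ has probability at least $1/K$.

*Step 2: bound $p(E)$.* Put $R=mK^2$. Round each cell's probabilities down to multiples of $1/R$, and move the remainder to a maximizer. The new product law $p'$ satisfies

$$\mathbb E_{p'}Y\ge\mathbb E_pY,\qquad p'\le(1+K^2/R)^mp\le ep.$$

Represent each pick under $p'$ as a function of an independent uniform element of $\mathbb Z_R$. Adding the same shift to all these elements preserves their law. The average of $Y$ over the $R$ shifts is exactly $\mathbb E_{p'}Y$, so at least one shift lies in $E$. Hence $p'(E)\ge1/R$ and $p(E)\ge1/(eR)$.

*Step 3: return to $u$.* For $0\le t\le K$ and $\gamma>0$,

$$t^{1+\gamma}-1-(1+\gamma)(t-1)\le\gamma(1+\gamma)K^\gamma(t\ln t-t+1).$$

Indeed, both sides and their first derivatives vanish at 1, and their second derivatives satisfy the inequality. Applying this to the likelihood ratio in each cell gives

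$$\mathbb E_u(p/u)^{1+\gamma}\le\exp\big(\gamma(1+\gamma)K^\gamma\rho\big).$$

Hölder's inequality now yields

$$u(E)\ge p(E)^{1+1/\gamma}\exp\big(-(1+\gamma)K^\gamma\rho\big).$$

Take $\gamma=(h+1)^{-2}$. Then $(1+\gamma)K^\gamma\le e^{2/h}$ and $(1+1/\gamma)\ln(eR)=O(h^3)$, which proves (c). ∎

Let $\delta=1/(100mQT)$ and $\rho_0=\ln(2/\delta)$. For a large universal constant $C_2$, define

$$M_i=\Big\lceil C_2m^4\ln(1/\delta)\exp\big(e^{2/h}\rho_i+C_1h^3\big)\Big\rceil,\qquad\rho_{i+1}=\ln(M_i/\delta).$$

The sequence $\rho_i$ is increasing. The multiplicative factors $e^{2/h}$ accumulate to only a constant, so

$$\rho_{h+1}=O\big(h^4+h\ln(1/\delta)\big).\tag{8}$$

For every dyadic $I$ of size $2^i$, let the *cover* $W_I$ consist of $M_i$ independent $I$-samples. Different covers are independent.

**Lemma 13.** Let $|I|=2^i$.

(a) For each fixed $v$, with probability at least $1-\delta$, we have $\max_{x\in W_I}\langle v,x\rangle\le\psi_I(v,\rho_{i+1})$.

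(b) With probability at least $1-\delta$, we have $\max_{x\in W_I}\langle v,x\rangle\ge\psi_I(v,\rho_i)$ simultaneously for all $v$.

*Proof.* Part (a) follows from Lemma 12(a) and a union bound.

There are at most $K^m$ possible samples, in dimension at most $mK$. By Sauer's lemma, halfspaces cut out at most $(K^m+1)^{mK+1}=e^{O(m^4)}$ subsets of them. By Lemma 12(c), each subset of the form $\{x:\langle v,x\rangle\ge\psi_I(v,\rho_i)\}$ is missed by $W_I$ with probability at most $\delta^{C_2m^4}$. A union bound proves (b). ∎

#### C.2.3 The Losses and the Policy Class

For each stage $k$, draw an independent $\{k\}$-sample $x_k^+$. It is uniform on half of $[K]$. Let $x_k^-$ be uniform on the other half. It is also distributed as a $\{k\}$-sample.

In each round of stage $k$, draw an independent uniform sign $\sigma$. At the round's last step, pairs in the support of $x_k^\sigma$ have loss 0, and all other state-action pairs have loss 1. Other steps have no loss. Let $b_k$ be a majority sign in stage $k$.

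Let $\mathcal D_k$ be the collection of maximal dyadic intervals in $\{k+1,\dots,m\}$. It has at most $h$ members. Define

$$X_k=\{x_1^{b_1}\}\times\dots\times\{x_{k-1}^{b_{k-1}}\}\times\{x_k^+,x_k^-\}\times\prod_{I\in\mathcal D_k}W_I,\qquad X=\bigcup_{k=1}^mX_k.$$

By (8) and $m\le T$, choosing $C$ large enough ensures

$$\ln|X|\le\ln(2m)+h\rho_{h+1}\le\kappa.$$

The oracle for $X$ breaks ties by the smallest $k$ with $x\in X_k$, and then lexicographically.

In the *truncated run*, queries during stage $k$ are instead answered from $X_1\cup\dots\cup X_k$, using the same rule.

**Lemma 14.** The real and truncated runs agree with probability at least $1-5mQ\delta$.

*Proof.* At stage $k$, call the following objects *hidden*: the pairs $\{x_l^+,x_l^-\}$ with $l>k$, and the covers of intervals strictly contained in a member of $\mathcal D_k$.

None of them is used in $X_1,\dots,X_k$ or in the losses so far. They are therefore independent of the truncated run through stage $k$. There are at most $3m$ of them.

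Consider a query $v$ made in that stage. By Lemmas 12(a) and 13(a), the following hold except with conditional probability $3m\delta$:

- Every hidden pair at a stage $l$ has value at most $\psi_{\{l\}}(v,\rho_0)$.
- Every hidden cover $W_{I'}$ with $|I'|=2^{i'}$ has value at most $\psi_{I'}(v,\rho_{i'+1})$.

Here the value of a set is its largest inner product with $v$. Lemma 13(b) also holds for all covers, except with probability $2m\delta$. Suppose all these events hold for all queries.

Take $x\in X_l$ with $l>k$. Its first $k$ stages are allowed in $X_k$. Fix $I\in\mathcal D_k$ with $|I|=2^i$.

If $I\in\mathcal D_l$, the restriction of $x$ to $I$ belongs to $W_I$. Otherwise, that restriction is assembled from hidden objects along a dyadic partition of $I$. Each piece obeys one of the bounds above with a parameter at most $\rho_i$. Repeated use of Lemma 12(b) bounds their total value by

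$$\psi_I(v,\rho_i)\le\max_{x'\in W_I}\langle v,x'\rangle .$$

Thus some member of $X_k$ is at least as good as $x$. By the tie-breaking rule, the real and truncated oracles return the same answer. Induction over queries and a union bound complete the proof. ∎

#### C.2.4 Proof of Theorem 9

In the truncated run, each round's sign is independent of everything the agent has seen before its last action in that round. Its expected total loss is at least $mB/2$. By Lemma 14, the real expected loss is at least

$$mB/2-5mQ\delta T=mB/2-1/20.$$

The policy $(x_1^{b_1},\dots,x_m^{b_m})$ belongs to $X_m$. A sum of $B$ uniform signs has expected absolute value at least $\sqrt{B/2}$, by Khintchine's inequality. This policy therefore has expected loss at most $mB/2-m\sqrt{B/8}$. One game forces expected regret $\Omega(m\sqrt B)$.

Finally, play $n=\lfloor\ln N/\kappa\rfloor$ independent games consecutively, with

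$$B=\left\lfloor\frac{T}{nm(q+1)}\right\rfloor .$$

The assumptions ensure $n,B\ge1$. Remaining steps have zero loss, and all policies spend them at the root.

Use the product class, which has at most $N$ policies, and answer queries separately in each factor. Each game receives at most $Q$ queries. Queries made before it starts count as first-stage queries, and the other games act as independent randomness. The bound therefore applies to every game. Summing gives

$$\mathcal R_T=\Omega\big(nm\sqrt B\big)=\Omega\left(\sqrt{\frac{nmT}{q+1}}\right)=\Omega\left(\sqrt{\frac{SAT\ln N}{\kappa\ln2S}}\right).\qquad∎$$
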